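# Tight bounds for low rank approximation of binary matrices in the cut-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest rank of a real matrix that lies within $\epsilon m$, in the cut-norm, of a given $n$ by $n$ binary matrix with $m$ ones. For all $n\le m\le n^2/2$ and $0<\epsilon\le 1/4$, we show that in the worst case this rank is
$$\Theta\Big(1+(1-4\epsilon)\min\Big\{n,\frac{n^2}{\epsilon^2m}\Big\}\Big),$$
with absolute implied constants. This settles a question of Alon. For the identity matrix we solve the problem exactly: for $1\le r\le n$, its distance from the matrices of rank at most $r$ is $\lfloor k^2/4\rfloor/k$, where $k=n-r+1$.

Keywords: cut-norm, low rank approximation, cut decomposition.

AMS Subject Classification: 15A60, 05C50

## 1 The main results

For a real matrix $A$, a set $S$ of rows and a set $T$ of columns, let $A(S,T)$ be the sum of the entries in $S\times T$. The *cut-norm* of $A$ is $\|A\|_C=\max_{S,T}|A(S,T)|$. A *cut matrix* is constant on some rectangle $S\times T$ and zero elsewhere. A *cut decomposition* with $k$ terms is a representation
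$$A=D^{(1)}+\dots+D^{(k)}+W$$
with cut matrices $D^{(i)}$, and its *error* is $\|W\|_C$.

Frieze and Kannan [7] showed that $O(1/\epsilon^2)$ terms give error $\epsilon n^2$ for every $n$ by $n$ matrix with entries in $[-1,1]$. This number of terms is optimal [2]. Short decompositions are also known for special classes of sparse graphs [4, 8].

Alon [1] considered arbitrary binary matrices with $m$ ones, for which the natural error is $\epsilon m$. Let $R(n,m,\epsilon)$ be the least $r$ such that every $n$ by $n$ binary matrix $A$ with exactly $m$ ones satisfies $\|A-B\|_C\le\epsilon m$ for some real $B$ of rank at most $r$.

The main theorem of [1] concerns the identity matrix $I_n$. It says that error $n/16$ requires rank $\Omega(n)$, and its proof gives $n/2312$. A stronger estimate can be read off from a formula of Pietsch [9], by which the distance from $I_n$ to the matrices of rank at most $r$ is $n-r$ in the $\ell_\infty\to\ell_1$ norm. The distance in the cut-norm is therefore at least $(n-r)/4$. Our first result gives its exact value, which exceeds this estimate by at most $1/4$.

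**Theorem 1.1** *Let $1\le r\le n$ and $k=n-r+1$. Then*
$$\min_{\operatorname{rank}(B)\le r}\|I_n-B\|_C=\frac{\lfloor k^2/4\rfloor}{k},$$
*and the minimum is attained by a sum of $r$ cut matrices.*

Thus for $0\le\epsilon\le1/4$ the rank needed for error $\epsilon n$ lies between $(1-4\epsilon)n$ and $(1-4\epsilon)n+2$.

For general $m$ even the order of magnitude was open. The upper bound in [1] is $n^2/(\epsilon^2m)$. The lower bound noted there, for small $\epsilon$ with $\epsilon m\ge n$, is $\Omega(n^2/(\epsilon m))$. Alon asked for the true dependence on $\epsilon$, and suggested that the upper bound might be tight when $\epsilon^2m\ge n$. Our principal result answers this question.

**Theorem 1.2** *There are absolute constants $c,C>0$ with the following property. Let $n\le m\le n^2/2$ and $0<\epsilon\le1/4$, and put*
$$\varphi=(1-4\epsilon)\min\Big\{n,\frac{n^2}{\epsilon^2m}\Big\}.$$

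*(i) For some $n$ by $n$ binary matrix $A$ with exactly $m$ ones, every real $B$ with $\|A-B\|_C\le\epsilon m$ has rank at least $c\varphi$.*

*(ii) Every $n$ by $n$ binary matrix with $m$ ones is within $\epsilon m$, in the cut-norm, of a sum of at most $C\varphi+1$ cut matrices and one matrix of rank at most one. It also has a cut decomposition with error at most $\epsilon m$ and at most $C(\varphi+\log^2(n^2/m))$ terms.*

*In particular, $R(n,m,\epsilon)=\Theta(1+\varphi)$ in this range.*

So Alon's suggestion is correct as long as $\epsilon$ stays bounded below $1/4$. As $\epsilon$ approaches $1/4$, the upper bound on the rank improves by a factor of order $1-4\epsilon$, for every matrix.

Obtaining this factor is the harder part of the proof. It rests on a comparison of Laplacians. For a real matrix $W=(w_{ij})$, define the quadratic form
$$q_W(x,y)=\sum_{i,j}w_{ij}(x_i-y_j)^2 .$$

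**Theorem 1.3** *Let $A$ be an $n$ by $n$ binary matrix with $m\ge1$ ones, and let $k=\lceil 8n^2/m\rceil$. There are nonnegative cut matrices $D^{(1)},\dots,D^{(k)}$, each with sum of entries $2^{-12}m^2/n^2$, such that for all $x,y\in\mathbb R^n$,*
$$\sum_{t=1}^k q_{D^{(t)}}(x,y)\le q_A(x,y).$$

In other words, the Laplacian of the bipartite graph of $A$ dominates that of a weighted union of $O(n^2/m)$ complete bipartite graphs of total weight $\Omega(m)$. These need not be subgraphs of the given graph.

We have not tried to find the best constants in Theorems 1.2 and 1.3. None of the results requires $n$ to be large.

## 2 Proofs

We write $J_k$ for the $k$ by $k$ all-ones matrix, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1$ for the all-ones vector. The Frobenius norm and the spectral norm are denoted by $\|M\|_F$ and $\|M\|_{op}$. The norm
$$\|M\|_{\infty\to1}=\max_{\|x\|_\infty\le1}\|Mx\|_1$$
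satisfies the standard inequality
$$\|M\|_{\infty\to1}\le4\|M\|_C. \tag{1}$$
Throughout,
$$d=m/n,\qquad N=n^2/m,\qquad \eta=1-4\epsilon .$$

The lower bounds use two known results. The first is due to Voigt, and was rediscovered by Chalendar, Fricain, Popov, Timotin and Troitsky, whose formulation we use.

**Lemma 2.1 ([11], [5])** *Every subspace of $\mathbb R^\ell$ of dimension at least $k\ge1$ contains a vector $z$ with $\|z\|_\infty=1$ such that $z_{i_j}=(-1)^j$, $1\le j\le k$, for some indices $i_1<\dots<i_k$.*

The second is a consequence of Khinchin's inequality with Szarek's constant [10].

**Lemma 2.2 ([1], Corollary 2.4)** *A real square matrix $M$ with rows $M_i$ satisfies $\|M\|_{\infty\to1}\ge\frac1{\sqrt2}\sum_i\|M_i\|_2$.*

In [1] this is applied to the approximating matrix. We apply it to the error.

**Corollary 2.3** *Let $P$ be a real square matrix whose rows have Euclidean length at most $\lambda$, where $\lambda>0$. If $Z$ has the same size and rank at most $r$, then*
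$$\|P-Z\|_C\ge\frac{\|P\|_F^2-r\|P\|_{op}^2}{4\sqrt2\,\lambda}.$$

**Proof:** Let $\Pi$ be the orthogonal projection onto the row space of $Z$. Since $\|P_i(I-\Pi)\|_2\le\lambda$, we have
$$\|P_i-Z_i\|_2\ge\|P_i(I-\Pi)\|_2\ge\frac{\|P_i(I-\Pi)\|_2^2}{\lambda}=\frac{\|P_i\|_2^2-\|P_i\Pi\|_2^2}{\lambda}.$$
Sum over $i$, use $\|P\Pi\|_F^2\le r\|P\|_{op}^2$, and apply Lemma 2.2 and (1). □

**Proof of Theorem 1.1:** For the upper bound, let $B$ be block diagonal with blocks $I_{r-1}$ and $J_k/k$. It is a sum of $r$ cut matrices, and the only block of $I_n-B$ that can be nonzero is the orthogonal projection $P=I_k-J_k/k$. For every set $S$ of its indices,
$$\|P\mathbf 1_S\|_2^2=\frac{|S|(k-|S|)}k\le\frac{\lfloor k^2/4\rfloor}{k}.$$
As $P(S,T)=\langle P\mathbf 1_S,P\mathbf 1_T\rangle$, the bound follows from Cauchy–Schwarz.

For the lower bound, let $\operatorname{rank}(B)\le r$ and $W=I_n-B$. The subspace
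$$\{(z_0,\dots,z_n)\in\mathbb R^{n+1}:\ (z_1-z_0,\dots,z_n-z_0)\in\ker B\}$$
has dimension at least $k$. By Lemma 2.1 it contains a vector $z\in[-1,1]^{n+1}$ with at least $a=\lfloor k/2\rfloor$ coordinates equal to $1$ and at least $b=\lceil k/2\rceil$ equal to $-1$. Put
$$t=\frac{1-z_0}2\in[0,1],\qquad x_i=\frac{z_i-z_0}2\in[t-1,t]\quad(1\le i\le n).$$
Then $Wx=x$. Splitting $x$ into its positive and negative parts, write $x=ty-(1-t)y'$ with $y,y'\in[0,1]^n$. Both $y$ and $y'$ are convex combinations of indicator vectors. Hence for every $S$,
$$\Big|\sum_{i\in S}x_i\Big|=|\mathbf 1_S^{\top}Wx|\le t\|W\|_C+(1-t)\|W\|_C=\|W\|_C. \tag{2}$$

If $t>0$ then $z_0\ne1$, so at least $a$ of the numbers $x_i$ equal $t$, and (2) gives $\|W\|_C\ge at$. This inequality is trivial if $t=0$. In the same way, $\|W\|_C\ge b(1-t)$. Averaging the two inequalities with weights $b/k$ and $a/k$ yields
$$\|W\|_C\ge\frac{ab}k=\frac{\lfloor k^2/4\rfloor}k.\qquad\square$$

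**Proof of Theorem 1.2(i):** Put $L=\min\{d,\epsilon^{-2}\}$, so that $\varphi=\eta NL$. We prove the claim with $c=2^{-22}$. When $L$ is bounded, any block diagonal matrix with small blocks will do, by a kernel argument as above. When $L$ is large, we use blown-up Hadamard matrices as blocks. In both cases $B$ denotes a matrix of rank $r$ with $\|A-B\|_C\le\epsilon m$.

*Case 1: $L\le2^{18}$.* Let $s=\lceil2d\rceil$ and $t=\lfloor n/s\rfloor$. Since $1\le d\le n/2$, we have $s\le\min\{3d,n\}$ and $ts^2\ge ns/2\ge m$. Form $A$ by placing $m$ ones anywhere inside $t$ disjoint $s$ by $s$ diagonal blocks.

Consider the vectors in $\ker B$ that are constant on the columns of each block and vanish on the remaining columns. They form a space of dimension at least $t-r$. By Lemma 2.1, one of them, $x\in[-1,1]^n$, has absolute value $1$ on all but at most $r$ blocks. (If $r\ge t$, take $x=0$.) By (1),
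$$4\epsilon m\ge\|(A-B)x\|_1=\|Ax\|_1\ge m-9d^2r .$$
Therefore $r\ge\eta N/9\ge2^{-22}\varphi$.

*Case 2: $L>2^{18}$.* Let $h,s,n'$ be the largest powers of $2$ not exceeding $2^{-17}L$, $d$ and $n/2$, respectively. Then $2\le h\le s\le n'$. Put $b=s/h$ and $t=n'/s$. Let $H$ be a Hadamard matrix of order $h$, and set
$$A'=I_t\otimes\frac{H+J_h}{2}\otimes J_b .$$
This binary matrix has order $n'$ and at most $n's\le m$ ones. Place it in a corner of $A$, and complete the number of ones to exactly $m$ outside that corner, where there are at least $3n^2/4$ positions.

Restrict $A$ and $B$ to the corner and, as in [1], replace each $b$ by $b$ block by the sum of its entries. Neither operation increases the rank or the cut-norm. If $B''$ is the matrix obtained from $B$, then $Z=2B''/b^2-I_t\otimes J_h$ satisfies
$$\operatorname{rank}(Z)\le r+t,\qquad \|I_t\otimes H-Z\|_C\le\frac{2\epsilon m}{b^2}.$$
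The $th$ rows of $I_t\otimes H$ are orthogonal and have length $\sqrt h$. Corollary 2.3 thus gives
$$\frac{2\epsilon m}{b^2}\ge\frac{\sqrt h\,(th-t-r)}{4\sqrt2}.$$

Suppose that $r\le th/4$. Then $th-t-r\ge th/4$. Since $n'>n/4$ and $s>d/2$,
$$\epsilon m\ge\frac{b^2th^{3/2}}{32\sqrt2}=\frac{n's}{32\sqrt{2h}}>\frac{m}{256\sqrt{2h}}.$$
This means that $h>2^{-17}\epsilon^{-2}$, contrary to the choice of $h$. Consequently
$$r>\frac{n'h}{4s}>\frac{Nh}{16}>2^{-22}NL\ge2^{-22}\varphi .\qquad\square$$

The upper bound needs two further lemmas. The first is the computation behind the expander mixing lemma. It is important here that negative entries are allowed.

**Lemma 2.4** *Let $W$ be a real matrix such that $q_W$ is positive semidefinite and the sum $s$ of all entries is positive. Then the vectors $u,v$ of its row and column sums are nonnegative, and*
$$\|W-uv^{\top}/s\|_C\le s/4.$$

**Proof:** We have
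$$q_W(x,y)=\sum_iu_ix_i^2+\sum_jv_jy_j^2-2x^{\top}Wy.$$
Evaluating at unit vectors shows that $u,v\ge0$. Given $S$ and $T$, put $\alpha=\sum_{i\in S}u_i/s$ and $\beta=\sum_{j\in T}v_j/s$. For $x=\mathbf 1_S-\alpha\mathbf 1$ and $y=\mathbf 1_T-\beta\mathbf 1$ we have $x^{\top}Wy=W(S,T)-\alpha\beta s$. The inequalities $q_W(x,\pm y)\ge0$ therefore read
$$2|W(S,T)-\alpha\beta s|\le s\alpha(1-\alpha)+s\beta(1-\beta),$$
and the right side is at most $s/2$. □

The second is the upper barrier step of Batson, Spielman and Srivastava [3], extended to matrices of arbitrary rank by de Carli Silva, Harvey and Sato [6]. We include a proof of the form we use. The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order.

**Lemma 2.5** *Let $\mu>0$, and let a real $\theta$ and a symmetric matrix $X$ satisfy*
$$X\prec\theta I,\qquad \operatorname{tr}\big((\theta I-X)^{-1}\big)\le\frac1{2\mu}. \tag{3}$$
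*Let $Q$ be a random positive semidefinite matrix with finitely many values and $\mathbb EQ\preceq\mu I$. Then for some value of $Q$, condition (3) holds with $X+Q$ and $\theta+2\mu$ in place of $X$ and $\theta$.*

**Proof:** Put $Y=((\theta+2\mu)I-X)^{-1}$. Summing over the eigenvalues $\lambda$ of $X$ gives
$$\operatorname{tr}\big((\theta I-X)^{-1}\big)-\operatorname{tr}Y=\sum_\lambda\frac{2\mu}{(\theta-\lambda)(\theta+2\mu-\lambda)}\ge2\mu\operatorname{tr}(Y^2)>0. \tag{4}$$
Consider the nonnegative random variables
$$a=\operatorname{tr}(YQ),\qquad b=\frac{\operatorname{tr}(Y^2Q)}{2\mu\operatorname{tr}(Y^2)}.$$
We have $\mathbb Ea\le\mu\operatorname{tr}Y<1/2$ and $\mathbb Eb\le1/2$. Fix a value of $Q$ with $a+b<1$.

The eigenvalues of $Z=Y^{1/2}QY^{1/2}$ lie in $[0,a]$, so $I-Z$ is positive definite and $(I-Z)^{-1}\preceq I+Z/(1-a)$. It follows that $Y^{-1}-Q=Y^{-1/2}(I-Z)Y^{-1/2}$ is positive definite, and that
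$$\operatorname{tr}\big((Y^{-1}-Q)^{-1}\big)\le\operatorname{tr}Y+\frac{\operatorname{tr}(Y^2Q)}{1-a}\le\operatorname{tr}Y+2\mu\operatorname{tr}(Y^2).$$
By (3) and (4), the right side is at most $1/(2\mu)$. □

**Proof of Theorem 1.3:** The plan is to pass to a subgraph whose normalized Laplacian has only $O(N)$ small eigenvalues, and then to choose the cut matrices one at a time. Each is supported on the product of the neighborhoods of two adjacent vertices. Lemma 2.5 controls their sum on the eigenvectors with small eigenvalues. On the other eigenvectors it suffices that no vertex is used too heavily.

Regard $A$ as a bipartite graph with $2n$ vertices and $m$ edges, and a pair $(x,y)$ as a single function $z$ on the vertices. Put $\delta=m/(8n)$. To *prune* a subgraph is to delete vertices of degree less than $\delta$, one at a time, until there are none. This removes at most $2n\delta=m/4$ edges.

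Let $G$ be obtained by pruning the whole graph. It has at least $3m/4$ edges, and its degrees $d_v$ are at least $\delta$. For $z\in\mathbb R^{V(G)}$ put
$$q(z)=\sum_{ij\in E(G)}(z_i-z_j)^2,\qquad \|z\|_G^2=\sum_{v\in V(G)}d_vz_v^2 .$$
Clearly $q\le q_A$.

Let $M$ be the matrix, indexed by the rows and columns that belong to $G$, with entries $(d_id_j)^{-1/2}$ on the edges and $0$ elsewhere. Then
$$\|M\|_F^2=\sum_i\frac1{d_i}\sum_{j:\,ij\in E(G)}\frac1{d_j}\le\frac n\delta=8N.$$
Apart from eigenvalues equal to $1$, the eigenvalues of $q$ relative to $\|\cdot\|_G^2$ are the numbers $1\pm\sigma$, where $\sigma$ runs over the nonzero singular values of $M$. Hence at most $32N$ eigenvalues are smaller than $1/2$. Write
$$\mathbb R^{V(G)}=U_0\oplus U_1\oplus U_2,$$
where the three spaces are spanned by the eigenvectors with eigenvalues in $\{0\}$, $(0,1/2)$ and $[1/2,\infty)$, respectively. They are orthogonal for both forms. The functions in $U_0$ are constant on each component of $G$, and $\dim U_1\le32N$.

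On $U_1$ the form $q$ is positive definite. We represent quadratic forms on $U_1$ by their matrices in a fixed $q$-orthonormal basis. If $U_1=\{0\}$, all conditions on these matrices below are vacuous.

Put $\mu=9/(16N)$ and $\theta_t=2\mu(32N+t)$. We construct nonnegative cut matrices $F^{(1)},\dots,F^{(k)}$. Each will have sum of entries $\delta^2$, and the rows and columns of its support will lie in a single component of $G$. Let $F_t$ be the sum of the first $t$ of them, let $\ell_t(v)$ be the sum of the row or column $v$ of $F_t$, and let $X_t$ be the matrix of $q_{F_t}$ on $U_1$. We maintain two conditions:

(a) $\ell_t(v)\le2d_v$ for every $v\in V(G)$;

(b) $X_t$ and $\theta_t$ satisfy (3).

Both hold for $t=0$, since $\dim U_1/\theta_0\le1/(2\mu)$.

Suppose they hold for some $t<k$. Then $t<8N$, so
$$\sum_v\ell_t(v)=2t\delta^2\le m/4.$$
Delete from $G$ all vertices with $\ell_t(v)\ge d_v$. By the last inequality, this removes at most $m/4$ edges. Prune what remains. The resulting graph $G'$ has at least $m/4$ edges and minimum degree at least $\delta$.

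Choose a uniformly random edge $ij$ of $G'$, where $i$ is a row and $j$ a column. Let $S$ be the neighborhood of $j$ in $G'$, let $T$ be the neighborhood of $i$ in $G'$, and set
$$F=\frac{\delta^2}{|S||T|}\mathbf 1_S\mathbf 1_T^{\top}.$$
The set $S\cup T$ lies in one component of $G$. Adding $F$ increases the row or column sum at each $v\in S\cup T$ by at most $\delta\le d_v$, and $\ell_t(v)<d_v$ for these vertices. Thus every choice of the edge preserves (a).

For (b), choose also $i'\in S$ and $j'\in T$ uniformly and independently. Each of $i'j$, $ij$ and $ij'$ is then a uniformly distributed edge of $G'$. For every $z$ it follows that
$$
\begin{aligned}
\mathbb E\,q_F(z)&=\delta^2\,\mathbb E(z_{i'}-z_{j'})^2\\
&\le3\delta^2\,\mathbb E\big[(z_{i'}-z_j)^2+(z_j-z_i)^2+(z_i-z_{j'})^2\big]\\
&\le\frac{9\delta^2}{m/4}\,q(z)=\mu q(z).
\end{aligned}
$$
Apply Lemma 2.5 to the matrix of $q_F$ on $U_1$. It supplies a value $F^{(t+1)}$ of $F$ for which (b) holds at time $t+1$. This completes the construction.

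Let $p=q_{F_k}$, and write $z=z^0+z^1+z^2$ with $z^i\in U_i$. By the condition on the supports, $p(z^0)=0$. Since $N\ge1$, we have $k\le9N$ and $\theta_k<47$, so (b) gives $p(z^1)\le47q(z^1)$. By (a),
$$p(z^2)\le2\sum_v\ell_k(v)\,(z^2_v)^2\le4\|z^2\|_G^2\le8q(z^2).$$
As $\sqrt p$ is a seminorm, Cauchy–Schwarz gives
$$p(z)\le\Big(\sqrt{47q(z^1)}+\sqrt{8q(z^2)}\Big)^2\le55\big(q(z^1)+q(z^2)\big)=55q(z).$$
The matrices $D^{(t)}=F^{(t)}/64$ therefore satisfy the required inequality, and each has sum of entries $\delta^2/64=2^{-12}m^2/n^2$. □

**Proof of Theorem 1.2(ii):** Suppose first that $\eta\ge2^{-10}$. By Theorem 1.2(ii) of [1], which follows the argument of [7], every $n$ by $n$ matrix with $\|A\|_F^2\le m$ has a cut decomposition with error at most $\epsilon m$ and at most $N/\epsilon^2$ terms. A binary matrix is also the sum of $n$ cut matrices, one for each row. So $\min\{n,N/\epsilon^2\}\le2^{10}\varphi$ terms suffice, and both assertions hold.

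Now suppose that $\eta<2^{-10}$. Take the matrices of Theorem 1.3, and for $0\le t\le8N$ put
$$W_t=A-D^{(1)}-\dots-D^{(t)}.$$
The form $q_{W_t}$ is positive semidefinite, and the sum of the entries of $W_t$ is
$$s_t=m\Big(1-\frac{t}{2^{12}N}\Big)>0 .$$
Let $r=\lceil2^{12}\eta N\rceil$. Then $r+1\le4N+2\le8N$ and $s_r\le(1-\eta)m=4\epsilon m$. By Lemma 2.4, $W_r$ is within $\epsilon m$ of a matrix of rank one. Since $N\le\min\{n,N/\epsilon^2\}$, we have $r\le2^{12}\varphi+1$. This proves the first assertion.

For the second, let $u,v$ be the vectors of row and column sums of $W_{r+1}$, and let $s=s_{r+1}$. The coordinates of $u$ and $v$ lie in $[0,n]$, and Lemma 2.4 gives
$$\|W_{r+1}-uv^{\top}/s\|_C\le\epsilon m-2^{-14}m/N .$$
Round all these coordinates down to multiples of $\tau=2^{-15}n/N^2$, obtaining $\tilde u,\tilde v$. The matrix $(uv^{\top}-\tilde u\tilde v^{\top})/s$ is nonnegative, and the sum of its entries is at most $2n\tau=2^{-14}m/N$. Hence
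$$\|W_{r+1}-\tilde u\tilde v^{\top}/s\|_C\le\epsilon m.$$

The coordinates of $\tilde u/\tau$ and $\tilde v/\tau$ are integers between $0$ and $2^{15}N^2$. Their binary expansions express each of $\tilde u,\tilde v$ as a linear combination of at most $16+2\log_2N$ indicator vectors. Since $N\ge2$, the matrix $\tilde u\tilde v^{\top}/s$ is a sum of $O(\log^2N)$ cut matrices, which proves the second assertion.

Finally, the zero matrix has error $m>\epsilon m$. Together with part (i), this gives
$$\max\{1,c\varphi\}\le R(n,m,\epsilon)\le C\varphi+2.\qquad\square$$

## 3 Concluding remarks

- The parameters outside Theorem 1.2 are easily handled. For $\epsilon\ge1/4$, rank one suffices by Lemma 2.4. For $1\le m\le n$ and $\epsilon\le1/4$ we have $R(n,m,\epsilon)=(1-4\epsilon)m+O(1)$. Here the lower bound comes from a submatrix $I_m$. For the upper bound, remove $\lceil\eta m\rceil$ ones individually and apply Lemma 2.4 to the rest, if any. For $m>n^2/2$, pass to $J_n-A$, which changes the rank needed for a given absolute error by at most one.

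- Alon [1] observed that the adjacency matrix of every $d$-regular graph on $n$ vertices needs rank $\Omega(n/d)$ when $\epsilon<1/(100d^2)$. Corollary 2.3 gives this already for $\epsilon\le1/(12\sqrt d)$. Indeed, at rank $r\le n/(2d)$ the error is at least
$$\frac{nd-rd^2}{4\sqrt{2d}}\ge\frac{nd}{8\sqrt{2d}}.$$
The order $1/\sqrt d$ cannot be improved, by the expander mixing lemma applied to Ramanujan graphs.

- The best constant in Theorem 1.2 as $\epsilon\to1/4$ remains open, and block diagonal matrices with equal all-ones blocks are not always extremal. For even $n\ge4$ and $m=2n$, such a matrix needs rank at most $\eta n/2+2$, by blowing up the approximation in Theorem 1.1. The matrix $A$ with ones in the positions $(i,i)$ and $(i,i+1)$, taken modulo $n$, needs rank at least $\eta n-1$. To see this, let $B$ have rank $r<n$ and apply Lemma 2.1 to $\{((-1)^ix_i)_i:x\in\ker B\}$. This gives $x\in\ker B\cap[-1,1]^n$ with
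$$\|Ax\|_1\ge\sum_{i<n}|x_i+x_{i+1}|\ge2(n-r-1),$$
and the bound follows from (1).

- For $n\le m\le n^2/2$, the proof of Theorem 1.2 also determines the order of the worst-case number of terms in a cut decomposition whenever $\epsilon\le1/5$, or $\epsilon\le1/4$ and $\varphi\ge\log^2(n^2/m)$. We do not know the correct order of the additive term in the remaining window near $1/4$.
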